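# Fusion from draws alone: an exact error staircase for analyses which disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Fusion recovers a product of sub-posteriors from two resources: draws from each factor, and evaluations of each factor along paths leading away from it. We determine what is lost without the second resource when the analyses continue to disagree as their data size $m$ grows. We fix the dimension and the number of analyses, assume a smooth convex negative log-likelihood, and allow $m^A$ independent draws from each sub-posterior. For $A$ outside a discrete set, we find the exact limiting error of the best rule, which may know the data-generating laws, in two settings. For data satisfying a non-lattice condition, the error is a step function of $A$ which can drop only at integers. In logistic regression with a continuous covariate and non-zero slopes it never reaches zero, so no polynomial number of draws suffices. Polynomially precise evaluations near the sub-posterior modes do not change this conclusion. For categorical data satisfying a rationality condition, and almost every position of the modes, further steps can occur at fractions determined by a lattice problem. With $p$ categories, any $A>\sqrt{2p}$ recovers the sub-posteriors exactly, and for a scalar parameter we obtain the sharp exponent.

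*Keywords: Bayesian Fusion; Distributed data; Geometry of numbers; Lower bounds; Sub-posterior heterogeneity*

## 1. Introduction

Suppose that $C$ analyses, held on separate *cores*, have produced sub-posteriors $f_1,\dots,f_C$ for a common parameter $x\in\mathbb R^d$. The fusion problem is to recover

$$f(x)\propto f_1(x)\cdots f_C(x).\tag{1}$$

The *Bayesian Fusion* algorithm of Dai, Pollock and Roberts (2021), which builds on Dai et al. (2019), starts $C$ coalescing diffusions at sub-posterior draws. It weights their paths by evaluating $\phi_c=\Delta f_c/(2f_c)$, or an unbiased estimator of it. One of its aims is to unify analyses which disagree. Its authors formalise this as *super sub-posterior heterogeneity* (SSH), in which the spread of the sub-posterior means does not shrink with the data size. Their tuning guidance in this regime calls for polynomially many steps. The later algorithms of Chan et al. (2023) and Pagani et al. (2026) also evaluate $\phi_c$ along paths.

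These evaluations require continued access to every analysis. It would be a substantial improvement to handle SSH from the draws alone, since draws are often all that a completed study releases. Methods which use only draws include averaging (Scott et al., 2016), density estimation (Neiswanger et al., 2013; Wang et al., 2015) and regression (Carlotti et al., 2026). Their guarantees typically concern fixed densities and a growing number of draws, or identically distributed data subsets (Li et al., 2017). Carlotti et al. show that the error constant of their estimator deteriorates as the factors separate. These results leave open whether a better rule could extrapolate each factor to the region where the product lives. We know of no earlier lower bound over all such rules under SSH.

In this paper we compute the limiting error of the best rule. We take $C$ and $d$ fixed, $m$ random observations per core, a smooth convex negative log-likelihood, and $m^A$ independent draws per core. Our contributions are as follows.

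- For non-lattice data and non-integer $A$, the draws reveal the sampling fluctuations of the first $\lceil A\rceil$ log-likelihood derivatives at the sub-posterior's centre, and no fluctuation orthogonal to these. This gives an exact error floor (Theorem 1).
- For analytic models which are not exponential families, this floor is positive for every $A$, at almost every position of the pooled mode (Corollary 1). It remains positive if polynomially precise evaluations near the sub-posteriors are allowed (Corollary 2).
- For categorical data under a rationality condition, and almost every position of the sub-posterior modes, we identify the additional statistics that the draws reveal because counts are integers (Theorem 2). The number of draws needed can then have a fractional exponent. In a logistic regression with four dose levels it is $7/3$.

The lower bounds hold for every rule, with unlimited computation. The rules attaining them use the laws which generated the data, and serve to show that the bounds are exact.

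Several ingredients are classical. That successive likelihood derivatives carry successive layers of information goes back to Fisher (1925), and our projections resemble those of Bhattacharyya (1946). We estimate derivatives by weighted score matching (Hyvärinen, 2007). The lower bound closest in spirit is that of Johndrow et al. (2020) for subsampling MCMC, which uses the failure of a few control variates to determine a posterior. For categorical data we use the non-divergence theorem of Kleinbock and Margulis (1998). Beresnevich et al. (2010) applied it to systems of derivatives, and our selection of an extremal rational subspace follows the approach of Breuillard and de Saxcé (2024). Integer unknowns are recovered from precise real measurements in Gamarnik and Zadik (2018).

Section 2 sets up the problem, Section 3 gives the main results, and Section 4 applies them to three regression models. We conclude in Section 5. Proofs are collected in the appendices.

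## 2. Fusion from draws

Core $c$ holds independent observations $\omega_{c,1},\dots,\omega_{c,m}$ from a law $P_c$, independently of the other cores. Let $\ell(x;\omega)$ be the negative log-likelihood, which need not be correctly specified. With a Gaussian prior shared equally between the cores,

$$f_c\propto e^{-L_c},\qquad L_c(x)=\sum_{i=1}^m\ell(x;\omega_{c,i})+\frac{|x|^2}{2C\tau^2}.$$

We impose the following throughout.

**Assumption 1.** *The function $\ell(\cdot;\omega)$ is convex and infinitely differentiable. On each compact set, the supremum of $|\partial^\alpha\ell(\cdot;\omega)|$ is in $L^2(P_c)$, for every $c$ and every multi-index $\alpha$. Each $u_c(x):=\mathbb E_{P_c}\ell(x;\omega)$ has an everywhere positive definite Hessian and a minimiser $a_c$.*

Let $a$ minimise $\sum_cu_c$, and put $J=\sum_c\nabla^2u_c(a)$. Then $f_c$ concentrates at $a_c$ and $f$ at $a$, both on the scale $m^{-1/2}$. The SSH regime corresponds to the $a_c$ not all being equal.

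Fix $A>0$. Given the data, each core supplies $N=\lceil m^A\rceil$ independent draws from its sub-posterior. A *rule* is any measurable, possibly randomised, map from these draws to a probability measure $\hat f$. It may depend on $m$, the model and $P_1,\dots,P_C$. We study

$$\mathcal R_m(A)=\inf_{\text{rules}}\mathbb E\,\operatorname{dist}(\hat f,f),$$

where the expectation covers both data and draws. Here $\operatorname{dist}$ may be total variation, the average total variation between coordinate marginals, or the largest Kolmogorov distance between coordinate marginals. The second is half the integrated absolute distance of Dai et al. (2021). The third is suitable for weighted particles.

### 2.1. What the draws reveal

For $g\in L^2(P_c)$, write $\mathbb G_cg=m^{-1/2}\sum_i\{g(\omega_{c,i})-\mathbb E_{P_c}g\}$.

**Definition 1.** *Let $H\subset L^2(P_c)$ be a finite-dimensional space containing the constants. The draws from core $c$* reveal exactly $H$ *if, as $m\to\infty$:*

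*(a) for each $g\in H$, some function of these draws equals $\mathbb G_cg+o_P(1)$;*

*(b) for each $g\perp H$, the conditional law of $\mathbb G_cg$ given these draws converges weakly, in probability, to $\mathcal N(0,\|g\|^2)$.*

The location of $f$ is governed by the score at the pooled mode, $s=\nabla\ell(a;\cdot)$. Let $s_c^\perp$ be its residual after coordinatewise projection onto $H$ in $L^2(P_c)$, and set

$$\Sigma_c(H)=\mathbb E_{P_c}\big[s_c^\perp(s_c^\perp)^{\mathsf T}\big].$$

For a covariance matrix $\Sigma$ define

$$e(\Sigma)=\inf_Q\mathbb E\operatorname{dist}\big(Q,\mathcal N(J^{-1}R,J^{-1})\big),\qquad R\sim\mathcal N(0,\Sigma),\tag{2}$$

where $Q$ ranges over non-random probability measures. By the triangle inequality, $e(\Sigma)$ is at least half the expected distance between two independent copies of the random Gaussian measure in (2). Hence $e(\Sigma)=0$ if and only if $\Sigma=0$.

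**Proposition 1.** *If the draws from each core $c$ reveal exactly $H_c$, then $\mathcal R_m(A)\to e\big(\sum_c\Sigma_c(H_c)\big)$.*

*Proof.* See Appendix A. ∎

For comparison, a rule given one evaluation of $\nabla\log f_c(a)$ from each core can achieve error tending to zero with no draws at all (Lemma A.1).

## 3. The error staircase

For $k\ge1$ let

$$H_{c,k}=\operatorname{span}\{1,\ \partial^\alpha\ell(a_c;\cdot):1\le|\alpha|\le k\},\qquad \Sigma^{(k)}=\sum_c\Sigma_c(H_{c,k}).$$

On the scale of $f_c$, the fluctuation of a derivative of order $j$ enters $\log f_c$ with a coefficient of order $m^{(1-j)/2}$. This suggests that it becomes visible when $N$ passes $m^{j-1}$. Whether its finer digits then disclose anything further depends on the type of data.

### 3.1. Continuous data

**Condition 1 (non-lattice).** *For every $c$ and $k$, let $1,h_1,\dots,h_r$ be a basis of $H_{c,k}$. Then the sum of some finite number of independent copies of $(h_1(\omega),\dots,h_r(\omega))$, with $\omega\sim P_c$, has a law with a non-zero absolutely continuous component.*

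**Theorem 1.** *Under Assumption 1 and Condition 1, let $k-1<A<k$ for an integer $k\ge1$. Then the draws from core $c$ reveal exactly $H_{c,k}$, and*

$$\lim_{m\to\infty}\mathcal R_m(A)=e(\Sigma^{(k)}).$$

*Proof.* See Appendix B. ∎

Thus $m^{1.99}$ draws give the same limiting error as $m^{1.01}$. If the analyses agree, so that every $a_c$ equals $a$, then $\Sigma^{(1)}=0$ and any $A>0$ suffices. Otherwise, a polynomial budget suffices precisely when, on every core, the score at $a$ is an affine combination of finitely many derivatives at $a_c$.

This leads to a dichotomy of Koopman–Pitman–Darmois type. We call the model an *exponential family under $P_c$* (possibly curved) if the functions $\ell(\cdot;\omega)$ lie $P_c$-almost surely in a fixed finite-dimensional space.

**Corollary 1.** *Under Assumption 1 and Condition 1, suppose that $\ell(\cdot;\omega)$ is real-analytic.*

*(a) If the model is an exponential family under every $P_c$, then $\mathcal R_m(A)\to0$ for all sufficiently large $A$.*

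*(b) If it is not an exponential family under some $P_c$, there is a Lebesgue-null set, depending only on $\ell$ and that $P_c$, such that for $a$ outside it, $\liminf_m\mathcal R_m(A)>0$ for every $A$.*

*Proof.* See Appendix B. ∎

### 3.2. Evaluations near the sub-posteriors

A natural compromise is to supplement the draws with evaluations made where the sub-posterior has its mass, as in the surrogate approach of Nemeth and Sherlock (2018). We model finite precision by a small Gaussian error.

**Corollary 2.** *Under Assumption 1 and Condition 1, fix $A>0$ and $0<\zeta<1/2$. In addition to its draws, allow a rule $N$ adaptive queries to each core. A query at $x$, with $|x-a_c|\le m^{-\zeta}$, returns $\nabla\log f_c(x)$ and $\phi_c(x)$ with independent $\mathcal N(0,m^{-A})$ errors. For any integer $k>1+(A+3/2)/\zeta$, every sequence of such rules satisfies*

$$\liminf_m\mathbb E\operatorname{dist}(\hat f,f)\ge e(\Sigma^{(k)}).$$

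*Proof.* See Appendix B. ∎

The permitted region extends to order $m^{1/2-\zeta}$ standard deviations of $f_c$. Bayesian Fusion goes further, since its paths travel to a common endpoint. When every $\Sigma^{(k)}$ is non-zero, Corollary 2 shows that no variant with polynomial cost and precision can confine its evaluations to these regions and have vanishing error.

### 3.3. Categorical data

**Condition 2 (rational categorical).** *The observations take values in $\{1,\dots,p\}$, $p\ge2$, each with positive probability under every $P_c$. For some positive integer $b$, every first partial derivative of $\ell(\cdot;i)$ is a ratio of polynomials in $e^{x_1/b},\dots,e^{x_d/b}$ with rational coefficients and nowhere vanishing denominator.*

The requirement on $\ell$ holds for logistic regression with finitely many rational covariate vectors. This is the form of both real-data models in Dai et al. (2021).

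Differences between tables of counts lie in

$$\mathcal Z=\Big\{z\in\mathbb R^p:\sum_iz_i=0\Big\},\qquad\Lambda=\mathcal Z\cap\mathbb Z^p.$$

Call a subspace $V\subset\mathcal Z$ *rational* if it is spanned by elements of $\Lambda$. Write $\ell_z=\sum_iz_i\ell(\cdot;i)$ and $D_j(x)z=(\partial^\alpha\ell_z(x))_{|\alpha|=j}$. Let $r_j(V)$ be the maximum over $x$ of the rank of $(D_1(x),\dots,D_j(x))$ restricted to $V$, and define

$$F_A(V)=\dim V-\int_0^Ar_{\lceil t\rceil}(V)\,\mathrm dt.\tag{3}$$

Informally, a translate of $V$ contains about $m^{\dim V/2}$ plausible tables, and a volume calculation predicts that $m^{F_A(V)/2}$ of them are compatible with the draws.

Call $A$ *regular* if it is not a fraction with denominator less than $p$. In particular, integers are not regular. Let $V^\circ$ be the space of functions $g$ on $\{1,\dots,p\}$ with $\sum_iz_ig(i)=0$ for all $z\in V$.

**Theorem 2.** *Suppose that Assumption 1 and Condition 2 hold. For regular $A$, the function $F_A$ has a unique maximiser $V_A$ among rational subspaces, and $V_A$ is constant on intervals of regular exponents.*

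*Moreover, there is a Lebesgue-null set, depending only on $\ell$, with the following property. If no $a_c$ lies in it, then for every regular $A$ the draws from core $c$ reveal exactly $H_{c,\lceil A\rceil}+V_A^\circ$, and*

$$\lim_{m\to\infty}\mathcal R_m(A)=e\Big(\sum_c\Sigma_c\big(H_{c,\lceil A\rceil}+V_A^\circ\big)\Big).$$

*The table of counts on each core can be recovered exactly modulo $V_A$, with probability tending to one.*

*Proof.* See Appendix C. ∎

To make this explicit, let $V_*=\{z\in\mathcal Z:\ell_z\text{ is constant}\}$ and $q=p-1-\dim V_*$. For $q\ge1$ set

$$A^*(q)=\min_{l\in\{1,2,\dots\}}\Big(\frac ql+\frac{l-1}2\Big).\tag{4}$$

Then $\sqrt{2q}-\tfrac12\le A^*(q)\le\sqrt{2q}$, where the upper bound follows by taking $l=\lceil\sqrt{2q}\rceil$.

**Corollary 3.** *In the setting of Theorem 2, suppose that $q\ge1$ and that no $a_c$ lies in the null set.*

*(a) In any dimension, if $A>A^*(q)$ then every $f_c$ can be recovered exactly with probability tending to one.*

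*(b) If $d=1$ and $A<A^*(q)$ is regular, then $V_A=\mathcal Z$ and $\mathcal R_m(A)\to e(\Sigma^{(\lceil A\rceil)})$.*

*Proof.* See Appendix C. ∎

For a scalar parameter, the error therefore follows the staircase of Theorem 1 up to $A^*(q)$ and is zero beyond it.

## 4. Examples

The assertions in this section are verified in Appendix D.

### 4.1. Logistic regression with a continuous covariate

Let $\omega=(\xi,Y)$ with $Y\in\{0,1\}$, and let $\ell=\log(1+e^\eta)-Y\eta$ with $\eta=x_1+x_2\xi$. This is the model of the simulation study in Dai et al. (2021, Section 4.2). Suppose that under each $P_c$ the covariate has a density and all moments, and that $0<P_c(Y=1\mid\xi)<1$. Suppose also that each $a_c$ has non-zero slope coordinate.

Then Assumption 1 and Condition 1 hold. If the $a_c$ are not all equal, $\Sigma^{(k)}\ne0$ for every $k$, with no exceptional set. Two such studies with different coefficients cannot be fused with vanishing error from any polynomial number of draws, even with the evaluations of Corollary 2.

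### 4.2. Exponential survival times

Let $\xi\sim\mathcal N(0,1)$, and on core $c$ let $Y$ be exponential with rate $\exp(a_{c,1}+a_{c,2}\xi)$. Take $\ell=Ye^\eta-\eta$. Theorem 1 applies. With $\delta=a-a_c$ and $k\ge2$, the intercept entry of the residual covariance is

$$\Sigma_c(H_{c,k})_{11}=2e^{2\delta_1+\delta_2^2}\sum_{j>k}\frac{\delta_2^{2j}}{j!}.\tag{5}$$

Multiplying the number of draws by $m$ removes one term of this series.

### 4.3. Logistic regression with integer doses

Take $d=1$, $\eta=x\xi$ and $\xi\in\{1,\dots,q\}$ with $q\ge3$. Let all $2q$ values of $(\xi,Y)$ have positive probability. Suppose that the $a_c$ avoid the null set of Theorem 2, and that $a$ avoids a certain discrete set depending on $a_1$. Then the error stays bounded away from zero for $A<A^*(q)$ and tends to zero for $A>A^*(q)$. By contrast, $\Sigma^{(\lceil A\rceil)}$ is non-zero for all $A\le q-1$.

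| Dose levels $q$ | 4 | 10 | 100 |
|---|---|---|---|
| Exponent suggested by counting derivatives, $q-1$ | 3 | 9 | 99 |
| True exponent, $A^*(q)$ | $7/3$ | 4 | $191/14$ |

## 5. Conclusions

Under persistent disagreement, the evaluations made by Bayesian Fusion cannot in general be replaced by polynomially many draws. Theorems 1 and 2 give the exact error which results from trying. For categorical data there is also a consequence for confidentiality. Under the conditions of Corollary 3, enough draws disclose a core's likelihood exactly to anyone who knows its cell probabilities.

Our bounds concern the information supplied by the cores. They do not bound the running time of Bayesian Fusion, and they do not apply to one-round schemes which transmit the likelihood over a fixed region containing $a$. We have not treated the exponents at which the steps occur, growing $C$ or $d$, or the additional error when the laws $P_c$ are unknown.

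## Appendix A. Background estimates, and proof of Proposition 1

Fix an integer $k>A$, and put $G_c(x)=\mathbb G_c\ell(x;\cdot)$. Take a closed ball containing the unit balls around $a$ and every $a_c$. By Assumption 1, the expected square of each $L^2$ Sobolev norm of $G_c$ on this ball is bounded in $m$. By Sobolev embedding, its $C^{k+2}$ norm there is $O_P(1)$.

Call the data on core $c$ *$M$-typical* if this norm is at most $M$. It suffices to prove estimates uniformly over $M$-typical data for each fixed $M$. Below, $m$ is large and $B$ denotes constants independent of $m$.

Let $W_c(t)=L_c(a_c+t/\sqrt m)-L_c(a_c)$, and let $\mu_c\propto e^{-W_c}$ be the density of a rescaled draw. For $|\alpha|\ge1$ and $x=a_c+t/\sqrt m$,

$$\partial^\alpha W_c(t)=m^{1-|\alpha|/2}\partial^\alpha u_c(x)+m^{(1-|\alpha|)/2}\partial^\alpha G_c(x)+m^{-|\alpha|/2}\partial^\alpha\frac{|x|^2}{2C\tau^2}.\tag{6}$$

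For typical data, $|\nabla W_c(0)|\le B$ and $B^{-1}I\preceq\nabla^2W_c\preceq BI$ on $|t|\le\sqrt m$. Using convexity outside this ball, we get $W_c(t)\ge|t|-B$ everywhere. Also $|W_c|\le B$ on the unit ball. Hence

$$\mu_c(t)\le Be^{-|t|}\ \text{ for all }t,\qquad\mu_c(t)\ge B^{-1}\ \text{ for }|t|\le1.\tag{7}$$

**Lemma A.1.** *Let $\Delta_m=\sum_c\nabla G_c(a)$. In the coordinate $t=\sqrt m(x-a)$, the total variation distance between $f$ and $\mathcal N(-J^{-1}\Delta_m,J^{-1})$ tends to zero in probability.*

*Proof.* Since $\sum_c\nabla u_c(a)=0$, the negative log-density is, up to a constant, $t^{\mathsf T}\Delta_m+t^{\mathsf T}Jt/2+o(1)$. This is uniform over typical data and bounded $t$. The argument for (7) also applies to $f$, and controls its tails. ∎

**Lemma A.2.** *For $1\le|\alpha|\le k$, the draws yield an estimator of $\partial^\alpha G_c(a_c)$ with error $O_P(m^{(|\alpha|-1-A)/2})$.*

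*Proof.* By (6), on the unit ball,

$$\nabla W_c(t)=\sum_{|\beta|\le k}w_\beta t^\beta+O(m^{-k/2}),$$

with bounded Taylor coefficients $w_\beta$. Put $\chi(t)=(1-|t|^2)_+^2$. Integration by parts gives, for $|\gamma|\le k$,

$$\mathbb E_{\mu_c}\nabla(\chi t^\gamma)=\mathbb E_{\mu_c}[\chi t^\gamma\nabla W_c]=\sum_{|\beta|\le k}\mathbb E_{\mu_c}[\chi t^{\gamma+\beta}]\,w_\beta+O(m^{-k/2}).$$

The Gram matrix on the right has eigenvalues bounded below, by (7). Replace its entries and the left side by sample means, and solve the linear system. All the integrands are bounded, so the error in $w_\beta$ is $O_P(N^{-1/2}+m^{-k/2})=O_P(m^{-A/2})$. Finally, use (6) at $t=0$, where the first and last terms are known. ∎

**Lemma A.3.** *Let the data be $M$-typical. Suppose that $|\widetilde W(t)-W_c(t)|\le\varepsilon_m(1+|t|)^{k+1}$ on $K_m=\{|t|\le(\log m)^2\}$, where $N\varepsilon_m^2\to0$. Let $\tilde\mu\propto e^{-\widetilde W}\mathbf 1_{K_m}$. Then $\|\mu_c^{\otimes N}-\tilde\mu^{\otimes N}\|_{\rm TV}\to0$, uniformly over such data and functions $\widetilde W$.*

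*Proof.* The difference $\widetilde W-W_c$ tends uniformly to zero on $K_m$. By (7),

$$\big\|\sqrt{\mu_c}-\sqrt{\mu_c}\,e^{(W_c-\widetilde W)/2}\mathbf 1_{K_m}\big\|_2^2\le B\big(\varepsilon_m^2+e^{-(\log m)^2/2}\big)=o(1/N).$$

Normalising the second function in $L^2$ gives $\sqrt{\tilde\mu}$ and at most doubles the distance. The result follows because squared Hellinger distance is subadditive over products. ∎

We also use a standard form of the continuity theorem. If conditional characteristic functions, or moment generating functions, converge pointwise in probability to those of a Gaussian law, then the conditional laws converge weakly in probability. This follows by passing to subsequences along which convergence holds almost surely at almost every argument.

**Proof (Proposition 1).** Write $\Delta_m=b_m+R_m$, where $R_m=\sum_c\mathbb G_cs_c^\perp$. By Definition 1(a), there is a function $\hat b_m$ of the draws with $\hat b_m-b_m=o_P(1)$.

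Put $\Sigma=\sum_c\Sigma_c(H_c)$. By Definition 1(b) and independence of the cores, the conditional characteristic function of $R_m$ given all the draws converges to that of $\mathcal N(0,\Sigma)$. Its conditional law therefore converges to $\mathcal N(0,\Sigma)$ in bounded Lipschitz distance, in probability.

Use the coordinate $\sqrt m(x-a)+J^{-1}\hat b_m$, which leaves $\operatorname{dist}$ unchanged. By Lemma A.1, the loss of an output $Q$ is then

$$\operatorname{dist}\big(Q,\mathcal N(-J^{-1}R_m,J^{-1})\big)+o_P(1),$$

uniformly in $Q$. The first term is a bounded Lipschitz function of $R_m$, with constants independent of $Q$. So, conditionally on the draws, every output has expected loss at least $e(\Sigma)-o_P(1)$. Conversely, reporting in this coordinate a fixed $Q$ which nearly attains (2) gives a limiting risk arbitrarily close to $e(\Sigma)$. ∎

## Appendix B. Proofs of Theorem 1, and Corollaries 1 and 2

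We use the following theorem of Prohorov (1952); see Bally and Caramellino (2016) for the multivariate form. Consider independent identically distributed centred vectors with identity covariance. If some finite sum of them has a non-zero absolutely continuous component, then their normalised sums converge to $\mathcal N(0,I)$ in total variation.

Let $1,h_1,\dots,h_r$ be an orthonormal basis of $H_{c,k}$, and put $S_m=(\mathbb G_ch_1,\dots,\mathbb G_ch_r)$.

**Lemma B.1.** *Under Condition 1, if $g\perp H_{c,k}$ then*

$$\sup_{|\psi|\le1}\Big|\mathbb E\,\psi(S_m)\big(e^{\mathrm i\mathbb G_cg}-e^{-\|g\|^2/2}\big)\Big|\to0,$$

*where $\psi$ ranges over measurable complex-valued functions.*

*Proof.* Fix $\epsilon\in(0,1)$. Write $S_m=S'+S''$ and $\mathbb G_cg=g'+g''$, where the second terms are the contributions of the last $\lfloor\epsilon m\rfloor$ observations. Dropping $g''$ changes the expectation by at most $\sqrt\epsilon\|g\|$.

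The vector $S''$ is independent of $(S',g')$, and converges to $\mathcal N(0,\epsilon I)$ in total variation. With an error $o(1)$ uniform in $\psi$, we may therefore replace $\psi(S_m)$ by $\psi_\epsilon(S')$, where $\psi_\epsilon=\psi*\mathcal N(0,\epsilon I)$.

For fixed $\epsilon$, the functions $\psi_\epsilon$ are uniformly bounded and uniformly Lipschitz. By the central limit theorem we may thus replace $(S',g')$ by its Gaussian limit, again uniformly in $\psi$. The two components of this limit are independent, and the second has variance $(1-\epsilon)\|g\|^2$. What remains is at most $\epsilon\|g\|^2/2$ in modulus. Now let $\epsilon\downarrow0$. ∎

**Proof (Theorem 1).** Since $A>k-1$, Lemma A.2 gives Definition 1(a).

For (b), define $\widetilde W$ in the same way as $W_c$, but with $G_c$ replaced by its Taylor polynomial of degree $k$ at $a_c$. This depends on the data only through $S_m$. For typical data, $|\widetilde W-W_c|\le Bm^{-k/2}|t|^{k+1}$ on $K_m$. As $A<k$, Lemma A.3 applies.

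Hence the joint law of data and draws is within $o(1)$, in total variation, of a law under which the draws are generated from $S_m$ alone. Under that law, the conditional expectation of a bounded function of the draws, given the data, is a function of $S_m$. Lemma B.1 therefore remains true with $\psi(S_m)$ replaced by $\psi(\text{draws})$. Equivalently,

$$\mathbb E[e^{\mathrm i\mathbb G_cg}\mid\text{draws}]\to e^{-\|g\|^2/2}\quad\text{in }L^1.$$

Applying this to all multiples of $g$ proves (b). Proposition 1 gives the limit. ∎

**Proof (Corollary 1).** Draws can be discarded, so $\mathcal R_m(A)$ is non-increasing in $A$. It therefore suffices to consider non-integer $A$.

(a) On a finite-dimensional space of analytic functions, the derivatives of orders $1,\dots,k$ at $a_c$ determine a function up to a constant once $k$ is large. Its gradient at $a$ is then a linear function of these derivatives. Thus $\Sigma^{(k)}=0$ for large $k$.

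(b) Let $E_k$ be the set of $x$ for which every coordinate of $\nabla\ell(x;\cdot)$ belongs to $H_{c,k}$. It is closed, by Assumption 1. Suppose that it has positive measure. With $h_0=1$,

$$\nabla\ell(x;\omega)=\sum_{l=0}^r\mathbb E_{P_c}[\nabla\ell(x;\cdot)h_l]\,h_l(\omega),\qquad x\in E_k.$$

By continuity in $x$ and separability, this holds simultaneously for all $x\in E_k$ on one set of $\omega$ of full measure. Choose $\omega_0,\dots,\omega_r$ in that set with $(h_l(\omega_j))$ invertible. Then $\nabla\ell(\cdot;\omega)$ agrees on $E_k$ with a linear combination of the $\nabla\ell(\cdot;\omega_j)$. By analyticity it does so everywhere, and the model is an exponential family under $P_c$, a contradiction. So $\bigcup_kE_k$ is null. For $a$ outside it, every $\Sigma^{(k)}$ is non-zero. ∎

**Proof (Corollary 2).** Note that $k>A$. Generate both the draws and the query answers using the degree-$k$ Taylor polynomial of $G_c$. The effect on the draws is negligible, as in the proof of Theorem 1.

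In the query region, for typical data, the first two derivatives of $\log f_c$ change by $O(m^{1/2-\zeta(k-1)})$. Since $2\phi_c=|\nabla\log f_c|^2+\Delta\log f_c$ and $|\nabla\log f_c|=O(m)$, each answer changes in mean by $O(m^{3/2-\zeta(k-1)})$. By the chain rule, the Kullback–Leibler divergence between the two query transcripts, given the data and draws, is

$$O\big(m^{2A+3-2\zeta(k-1)}\big)=o(1).$$

Up to $o(1)$ in risk, the rule can thus be simulated from the vectors $S_m$ of the $C$ cores. These vectors satisfy Definition 1 in place of the draws: (a) is immediate, and (b) is Lemma B.1. The lower bound in the proof of Proposition 1 now applies. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

Put $k=\lceil A\rceil$. For any finite collection of subspaces, analyticity ensures that the ranks $r_1,\dots,r_k$ are attained simultaneously on an open dense set of $x$.

**Lemma C.1.** *For regular $A$, the maximiser $V_A$ exists and is unique. It is constant on intervals of regular exponents.*

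*Proof.* There are finitely many possible profiles $(\dim V,r_1(V),\dots,r_k(V))$, so a maximiser exists. A linear map sends $V+V'$ onto the sum of the images, and $V\cap V'$ into their intersection. Hence

$$F_A(V+V')+F_A(V\cap V')\ge F_A(V)+F_A(V').$$

If there are two maximisers, there are consequently two nested ones, $V\subsetneq V'$.

If $r_k(V)=r_k(V')$, their images under $(D_1,\dots,D_k)$ coincide at a generic point. All their lower ranks then agree as well, giving $F_A(V')>F_A(V)$, a contradiction. So $1\le r_k(V')-r_k(V)<p$. The equation $F_A(V)=F_A(V')$ now makes $A\{r_k(V')-r_k(V)\}$ an integer, so $A$ is not regular.

The last assertion follows from uniqueness, continuity in $A$ and the finite number of profiles. ∎

The resolution of the draws is described by the Euclidean norm on $\mathcal Z$ given by

$$\|z\|_{m,x}^2=m^{-1}|z|^2+\sum_{j=1}^km^{A-j}|D_j(x)z|^2.\tag{8}$$

We need three published facts. A function $\psi$ is *$(\kappa,\beta)$-good* on a ball if, for every sub-ball $U$ and every $\epsilon>0$, the set where $|\psi|<\epsilon\sup_U|\psi|$ occupies at most a fraction $\kappa\epsilon^\beta$ of $U$. Goodness is preserved by scalar multiples and by maxima of absolute values. After changing $\kappa$, it is also preserved by factors bounded above and below.

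1. Given a finite-dimensional space of real-analytic functions on $\mathbb R^d$, every point has a neighbourhood on which all its members are good with common constants (Kleinbock and Margulis, 1998, Proposition 3.4).
2. Let $U$ be a ball, and let $h$ be a continuous map from its $3^n$-fold dilate to $\mathrm{GL}_n(\mathbb R)$. Let $0<\rho\le1/n$. Suppose that for every non-zero primitive subgroup $\Gamma\subset\mathbb Z^n$, the covolume of $h(x)\Gamma$ is $(\kappa,\beta)$-good on the dilate and has supremum at least $\rho$ on $U$. Then, for $\epsilon\le\rho$, the set of $x\in U$ for which $h(x)\mathbb Z^n$ has a non-zero vector shorter than $\epsilon$ has measure at most $B(\epsilon/\rho)^\beta|U|$. Here $B$ depends only on $n,d,\kappa,\beta$ (Kleinbock and Margulis, 1998, Theorem 5.2).
3. The covering radius of a lattice, multiplied by the length of the shortest non-zero vector of its dual, is bounded in terms of its rank (Banaszczyk, 1993).

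**Lemma C.2.** *For almost every $x$ and every regular $A$, as $m\to\infty$,*

$$\inf_{z\in\Lambda\setminus V_A}\|z\|_{m,x}\to\infty,\qquad\sup_{y\in V_A}\ \inf_{z\in\Lambda\cap V_A}\|y-z\|_{m,x}\to0.\tag{9}$$

*Proof.* First fix $A$. For rational $V$, let $v_{m,x}(V)$ be the covolume of $\Lambda\cap V$ in the norm (8), with $v_{m,x}(\{0\})=1$.

*Step 1: covolumes.* The squared norm (8) is a weighted sum of squares of linear forms. The coordinate forms have weight $m^{-1}$, and the derivative forms of order $j$ have weight $m^{A-j}$. By the Cauchy–Binet formula, $v_{m,x}(V)^2$ is a weighted sum of squared minors. Each minor is obtained by evaluating $\dim V$ of these forms on a basis of $\Lambda\cap V$. A minor using $n_j$ derivative forms of order at most $j$ has weight

$$m^{-\dim V+\int_0^An_{\lceil t\rceil}\mathrm dt}.$$

If the minor is not identically zero, then $n_j\le r_j(V)$ for all $j\le k$. Some non-zero minor has equality throughout: at a generic point, choose independent forms in increasing order of derivative, and complete the choice with coordinate forms. The largest weight of a non-zero minor is therefore $m^{-F_A(V)}$.

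Whatever $V$ is, each minor is an integer combination of finitely many fixed analytic functions, namely the minors of the matrix of all the forms. By Condition 2, multiplication by one common denominator turns it into a polynomial of bounded degree in $e^{x_1/b},\dots,e^{x_d/b}$ with integer coefficients. On any ball $U$, its supremum is thus either zero or bounded below independently of $V$. Hence

$$\sup_{x\in U}v_{m,x}(V)\ge c_U\,m^{-F_A(V)/2}\quad\text{for every rational }V,$$

with $c_U>0$. By fact 1, these covolumes are locally good, with constants independent of $m$ and $V$.

Remove the zero set of a non-zero minor of largest weight for $V_A$. This is a null set. Near each remaining point, $v_{m,x}(V_A)$ is within constant factors of $m^{-F_A(V_A)/2}$. Choose $\gamma>0$ such that $F_A(V)\le F_A(V_A)-2\gamma$ for every rational $V\ne V_A$. For a small ball $U$ about such a point, the ratios

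$$v_{m,x}(V)/v_{m,x}(V_A),\qquad V\ne V_A,\tag{10}$$

are then uniformly good on the $3^p$-fold dilate of $U$. Their suprema on $U$ are at least $c'_Um^\gamma$, with $c'_U>0$.

*Step 2: two lattices.* Consider the quotient $\Lambda/(\Lambda\cap V_A)$ with the quotient norm, and the dual of $\Lambda\cap V_A$ with the dual norm. If either has rank zero, the corresponding assertion in (9) is trivial.

The non-zero primitive subgroups of the first lattice correspond to rational $V\supsetneq V_A$. Those of the second are the annihilators of rational $V\subsetneq V_A$. In both cases the covolume is the ratio (10).

Represent each lattice by the square root of its Gram matrix, and scale it by $m^{-\gamma/p}$. The ranks are less than $p$, so all the suprema of covolumes remain bounded below. Apply fact 2 with $\epsilon=m^{-\gamma/(2p)}$. Outside a subset of $U$ of measure $O(m^{-\beta\gamma/(2p)})$, neither unscaled lattice has a non-zero vector shorter than $m^{\gamma/(2p)}$.

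*Step 3: all $m$ and $A$.* Apply the Borel–Cantelli lemma along $m=2^i$. The norms (8) change by bounded factors between consecutive powers of two. So for almost every $x\in U$, both shortest lengths tend to infinity along all $m$. For the quotient this gives the first assertion of (9). For the dual it gives the second, by fact 3. Countably many such balls cover almost all of $\mathbb R^d$.

Finally, take the union of the null sets over regular rational $A$. Any regular $A$ lies between regular rationals $A'<A<A''$ with the same $k$ and the same maximiser. The norm (8) increases with $A$, so the two assertions follow from those for $A'$ and $A''$ respectively. ∎

**Proof (Theorem 2).** Fix a core for which (9) holds at $x=a_c$, and omit $x$ from the notation. Let $\pi$ be its cell probabilities, $\nu$ its table of counts, and $Z_m=(\nu-m\pi)/\sqrt m$. Then $G_c=\ell_{Z_m}$ and $\mathbb G_cg=\sum_iZ_{m,i}g(i)$. Put $H=H_{c,k}+V_A^\circ$.

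*What is revealed.* Lemma A.2 gives estimators $\hat G_j$ of $D_jZ_m$, for $j\le k$, with errors $O_P(m^{(j-1-A)/2})=o_P(1)$. This deals with $H_{c,k}$. Let $\hat\nu$ minimise

$$m^{-1}|n-m\pi|^2+\sum_{j=1}^km^{A-j}\big|D_j(n-m\pi)-\sqrt m\,\hat G_j\big|^2$$

over all tables $n$ with total $m$. The value at $n=\nu$ is $O_P(1)$, so $\|\hat\nu-\nu\|_m=O_P(1)$ by the triangle inequality. By the first part of (9), $\hat\nu-\nu\in V_A$ with probability tending to one. On this event $\hat\nu$ determines $\mathbb G_cg$ for every $g\in V_A^\circ$. This proves Definition 1(a) and the last assertion of the theorem.

*What is hidden.* Let $g\perp H$, and set $y_i=\pi_ig(i)$. Orthogonality to $V_A^\circ$ gives $y\in V_A$. Orthogonality to $H_{c,k}$ gives $D_jy=0$ for $j\le k$. By the second part of (9), there are $z_m\in\Lambda$ with $\|z_m-\sqrt m\,y\|_m\to0$. Thus

$$z_m/\sqrt m\to y,\qquad m^{-j/2}|D_jz_m|=o(N^{-1/2})\quad(1\le j\le k).$$

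Adding $z_m$ to the table changes $W_c(t)$ by $\ell_{z_m}(a_c+t/\sqrt m)-\ell_{z_m}(a_c)$. By Taylor's theorem, on $K_m$ this has modulus at most

$$B\sum_{j=1}^km^{-j/2}|D_jz_m||t|^j+Bm^{-k/2}|t|^{k+1}=o(N^{-1/2})(1+|t|)^{k+1}.$$

Consider tables $n$ for which $w=(n-m\pi)/\sqrt m$ lies in a fixed bounded set. Both $n$ and $n+z_m$ are $M$-typical for some fixed $M$. Apply Lemma A.3 to each, taking for $\widetilde W$ the function $W_c$ of the second table. It follows that the laws of the draws under $n$ and under $n+z_m$ are at total variation distance $o(1)$, uniformly.

On the same set of tables, Stirling's formula shows that $\mathbb P(\nu=n)$ is proportional to $\exp\{-\sum_iw_i^2/(2\pi_i)\}(1+o(1))$. Hence, uniformly,

$$\frac{\mathbb P(\nu=n-z_m)}{\mathbb P(\nu=n)}=\exp\Big\{\sum_iw_ig(i)-\tfrac12\|g\|^2\Big\}(1+o(1)).$$

Let $\psi$ be any function of the draws with $|\psi|\le1$. Put $\Psi(n)=\mathbb E[\psi\mid\nu=n]$, and $\Psi(n)=0$ if $n$ has a negative entry. Uniformly in $\psi$,

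$$\mathbb E\big[\Psi(\nu)e^{\mathbb G_cg-\|g\|^2/2}\big]=\mathbb E\Psi(\nu+z_m)+o(1)=\mathbb E\Psi(\nu)+o(1).$$

The first equality uses the probability ratio, and the second uses the total variation bound. The restriction to bounded $w$ is removed by tightness of $Z_m$ and uniform integrability of $e^{\mathbb G_cg}$, which holds by Hoeffding's inequality because $g$ is bounded.

It follows that $\mathbb E[e^{\mathbb G_cg}\mid\text{draws}]\to e^{\|g\|^2/2}$ in $L^1$. Applying this to all multiples of $g$ proves Definition 1(b). Proposition 1 completes the proof. ∎

**Proof (Corollary 3).** After clearing denominators, the identity $\nabla\ell_z\equiv0$ is a system of linear equations in $z$ with rational coefficients. So $V_*$ is rational. Adding $V_*$ to a subspace leaves its ranks unchanged, so $V_A\supset V_*$. Let $V\supset V_*$ and $n=\dim V-\dim V_*$.

We claim that $r_j(V)\ge\min(j,n)$. Put $r_0=0$, and suppose that $r_j(V)=r_{j+1}(V)$. On a ball where both ranks are attained, the kernels in $V$ of $(D_1,\dots,D_j)$ and $(D_1,\dots,D_{j+1})$ form the same smooth family of subspaces. Let $z(x)$ be a smooth section of this family. Differentiating $D_i(x)z(x)=0$ for $i\le j$ shows that each partial derivative of $z$ is again a section. The family is therefore constant. Its elements satisfy $\nabla\ell_z=0$ on the ball, and so lie in $V_*$ by analyticity. Hence $r_j(V)=n$. The ranks thus increase strictly until they reach $n$, which proves the claim.

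When $d=1$ there are only $j$ derivative forms of order at most $j$, so the claim holds with equality. Consequently,

$$F_A(V)-F_A(V_*)\le n-\sum_{j=1}^n(A-j+1)_+=n-\max_{0\le l\le n}l\Big(A-\frac{l-1}2\Big),\tag{11}$$

with equality when $d=1$. For $n\ge1$, the minimum defining $A^*(n)$ is attained at some $l\le n$. So the right side of (11) is negative when $A>A^*(n)$, and positive when $A<A^*(n)$.

(a) Since $A^*$ is increasing, any regular $A>A^*(q)$ has $V_A=V_*$. A table known modulo $V_*$ determines $f_c$. For other $A>A^*(q)$, discard some of the draws.

(b) The right side of (11) is convex in $n$, zero at $n=0$ and positive at $n=q$. Its maximum is therefore at $n=q$. So $V_A=\mathcal Z$, and $V_A^\circ$ consists of the constants. ∎

## Appendix D. Verification of the examples

In each example, Assumption 1 follows by direct differentiation. In the logistic models, $u_c$ has a minimiser because both responses have positive conditional probability.

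**Section 4.1.** Let $\sigma$ be the logistic function. Let $\eta_c$ and $\eta$ be the linear predictors at $a_c$ and at $a$. Every element of $H_{c,k}$ has the form

$$b_0+(b_1+b_2\xi)\{\sigma(\eta_c)-Y\}+\sum_{j=1}^{k-1}p_j(\xi)\sigma^{(j)}(\eta_c),\tag{12}$$

where the $p_j$ are polynomials.

Suppose that (12) is constant in $\xi$ for each value of $Y$. Subtracting the two cases gives $b_2=0$. Letting $\xi\to\pm\infty$ gives $b_1=0$, because $\eta_c$ has non-zero slope. So (12) is a single constant.

Let $1,h_1,\dots,h_r$ be a basis of $H_{c,k}$, and write $h=(h_1,\dots,h_r)$. By the previous paragraph, the vectors $\partial_\xi h(\xi,Y)$ span $\mathbb R^r$. For suitable $Y_1,\dots,Y_r$, the analytic map

$$(\xi_1,\dots,\xi_r)\mapsto\sum_lh(\xi_l,Y_l)$$

therefore has a non-zero Jacobian determinant somewhere, and hence almost everywhere. It sends absolutely continuous measures to absolutely continuous measures. This proves Condition 1.

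Now suppose that $\Sigma_c(H_{c,k})=0$. Then the intercept score $\sigma(\eta)-Y$ equals an expression (12) almost surely, and by analyticity it does so identically. Comparing coefficients of $Y$ gives $b_1=1$ and $b_2=0$, so

$$\sigma(\eta)-\sigma(\eta_c)=b_0+\sum_{j\ge1}p_j(\xi)\sigma^{(j)}(\eta_c).$$

Continue both sides meromorphically in $\xi$. The left side has only simple poles. If $j$ is the largest index with $p_j\ne0$, the right side has a pole of order $j+1\ge2$ at all but finitely many of the infinitely many poles of $\sigma(\eta_c)$. So every $p_j$ vanishes.

On the real line, $\sigma(\eta_c)$ takes all values in $(0,1)$ while $\sigma(\eta)$ stays in $(0,1)$. This forces $b_0=0$, and then $a=a_c$. If the $a_c$ are not all equal, this fails for some $c$, so $\Sigma^{(k)}\ne0$.

**Section 4.2.** The variable $T=Ye^{\eta_c}$ is standard exponential and independent of $\xi$. The elements of $H_{c,k}$ are polynomials in $(T,\xi)$, and this pair has a density on a connected open set. The partial derivatives of $h$ therefore span $\mathbb R^r$, and the Jacobian argument above gives Condition 1.

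For $k\ge2$ we have $H_{c,k}=\operatorname{span}\{1,\xi,T,T\xi,\dots,T\xi^k\}$. The intercept score at $a$ is $Te^{\delta_1+\delta_2\xi}-1$. Expanding in Hermite polynomials shows that its residual is

$$Te^{\delta_1+\delta_2^2/2}\sum_{j>k}\frac{\delta_2^j}{j!}\mathrm{He}_j(\xi).$$

Since $\mathbb ET^2=2$ and $\mathbb E\,\mathrm{He}_j(\xi)^2=j!$, this gives (5).

**Section 4.3.** The functions $\ell_z$, for $z\in\mathcal Z$, are exactly

$$b_0x+\sum_{\xi=1}^qb_\xi\log(1+e^{\xi x}),\qquad\sum_{\xi=1}^qb_\xi=0.$$

If $\xi\ge1$ is the largest index with $b_\xi\ne0$, the derivative has a pole at $\mathrm i\pi/\xi$. So the only constant among these functions is zero, and the dimension $q$ in Corollary 3 equals the number of doses. Part (a) of that corollary deals with $A>A^*(q)$.

If $k<q$, there is a non-constant $\ell_z$ whose first $k$ derivatives vanish at $a_1$. Such a $z$ annihilates $H_{1,k}$, so $\Sigma_1(H_{1,k})=0$ would imply $\ell_z'(a)=0$. This can hold only on a discrete set of $a$. Finally, $A^*(q)\le(q+1)/2\le q-1$ for $q\ge3$. Corollary 3(b) and monotonicity in $A$ therefore give the lower bound for every $A<A^*(q)$. ∎

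## References

Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* 296, 625–635.

Beresnevich, V., V. Bernik and F. Götze (2010). The distribution of close conjugate algebraic numbers. *Compositio Mathematica* 146, 1165–1179.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Breuillard, E. and N. de Saxcé (2024). A subspace theorem for manifolds. *Journal of the European Mathematical Society* 26.

Carlotti, P., S. Liu and Y. Yao (2026). Product Monte Carlo: expectation under a product of densities. arXiv:2610.12702.

Chan, R., M. Pollock, A. Johansen and G. Roberts (2023). Divide-and-Conquer Fusion. *Journal of Machine Learning Research* 24(193), 1–82.

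Dai, H., M. Pollock and G. Roberts (2019). Monte Carlo Fusion. *Journal of Applied Probability* 56, 174–191.

Dai, H., M. Pollock and G. Roberts (2021). Bayesian Fusion: scalable unification of distributed statistical analyses. arXiv:2102.02123. Published in *Journal of the Royal Statistical Society, Series B* 85 (2023), 84–107.

Fisher, R. (1925). Theory of statistical estimation. *Proceedings of the Cambridge Philosophical Society* 22, 700–725.

Gamarnik, D. and I. Zadik (2018). High dimensional linear regression using lattice basis reduction. In *Advances in Neural Information Processing Systems*.

Hyvärinen, A. (2007). Some extensions of score matching. *Computational Statistics and Data Analysis* 51, 2499–2512.

Johndrow, J., N. Pillai and A. Smith (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Kleinbock, D. and G. Margulis (1998). Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics* 148, 339–360.

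Li, C., S. Srivastava and D. Dunson (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika* 104, 665–680.

Neiswanger, W., C. Wang and E. Xing (2013). Asymptotically exact, embarrassingly parallel MCMC. arXiv:1311.4780.

Nemeth, C. and C. Sherlock (2018). Merging MCMC subposteriors through Gaussian-process approximations. *Bayesian Analysis* 13, 507–530.

Pagani, F., A. Johansen and G. Roberts (2026). Approximate Bayesian Fusion. arXiv:2610.41067.

Prohorov, Yu. (1952). A local theorem for densities. *Doklady Akademii Nauk SSSR* 83, 797–800.

Scott, S., A. Blocker, F. Bonassi, H. Chipman, E. George and R. McCulloch (2016). Bayes and big data: the consensus Monte Carlo algorithm. *International Journal of Management Science and Engineering Management* 11, 78–88.

Wang, X., F. Guo, K. Heller and D. Dunson (2015). Parallelizing MCMC with random partition trees. In *Advances in Neural Information Processing Systems*, 451–459.
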